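# A Costeira–Kanade Theorem for Perspective Cameras Using the Kronecker Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the segmentation of $K$ rigid motions from $n$ perspective views. Each trajectory is embedded as the Kronecker product of its homogeneous image points, which places each motion in a subspace of dimension $O(n^3)$. We prove that, for all cameras, the cosine of the smallest angle between two such subspaces agrees up to a factor $O(n^6)$ with the largest correlation between their embedded trajectories, complex ones included. Hence, if these trajectories stay at root-mean-square distance $\Delta$ for each pair of motions, then $O(\Delta^{-2}\log(K/\Delta))$ views make all the subspaces independent. One kernel matrix then segments noise-free data exactly, given $O(n^3)$ non-degenerate points per object. For poses drawn from a density, we determine the number of views needed for independence up to an additive constant. For motions that share a small fraction of their trajectories, we prove approximate independence.

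## 1 Introduction

In feature-based motion segmentation, points are tracked through $n$ images of a scene containing $K$ moving objects, and the trajectories must be grouped by object. The motions and the shapes are unknown, and often so is $K$.

For affine cameras, Costeira and Kanade [10] gave a solution in closed form (see also [12]). The trajectories of one object span a subspace of $\mathbb R^{2n}$ of dimension at most 4. If these subspaces are independent, the projection onto the row space of the data matrix is block diagonal, and its blocks reveal the objects. This result underlies the treatment of motion segmentation as subspace clustering. It has two costs. The cameras must be affine, and independence is a joint condition on all the motions, which requires $n\ge 2K$ when the subspaces have dimension 4.

Under perspective projection, unknown depths destroy the linear structure. One can alternate between estimating depths and clustering [14], or combine information from pairs of views [2, 21]. Exact algebraic solutions exist for two and three views [20, 19], but they use on the order of $K^4$ and $K^6$ correspondences, respectively. Random sampling [11] tries on the order of $K^7$ seven-point hypotheses when the objects have equal size. See [13] for a survey of algebraic vision, and [18] for algebraic subspace clustering.

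Chen, Atev and Lerman [7] and Poling and Lerman [17] restore linearity by mapping a two-view correspondence to the Kronecker product of its homogeneous coordinates. Each motion then occupies a subspace of $\mathbb R^9$, typically of dimension 6, 7 or 8. These subspaces intersect heavily, and the data are very unevenly distributed in them. Poling and Lerman therefore minimize a *global dimension*, the $p$-norm of the dimensions of the clusters. For the true dimension and large $p$, they prove that the correct partition is the minimizer when the subspaces have equal dimension. Their minimization procedure is not guaranteed to find it.

Our purpose is to show that the Kronecker product of *many* views recovers the situation of Costeira and Kanade under full perspective. The main result (Theorem 2) determines the angle between two motion subspaces from the distance between the trajectories of the two motions. It holds for all cameras, without genericity or conditioning assumptions. It follows that a *pairwise* separation of the motions makes their subspaces jointly independent, and that $O(\log K)$ views suffice at fixed separation. Noise-free data are then segmented exactly from $O(\log^3K)$ non-degenerate points per object, however unevenly these are distributed. The output is the minimizer of global dimension for $p=1$, even when the dimensions are mixed.

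Tensor powers have been used before to separate randomly perturbed subspaces [6] and outliers [4]. Here every factor of the product passes through a different camera, and the cameras are arbitrary. We know of no earlier independence theorem for perspective motions.

In §2 we describe the embedding, and in §3 we bound the angles. The algorithm and the number of views are treated in §4. Motions that share trajectories are the subject of §5, and §6 concludes. Proofs are in the appendix.

## 2 Casting $n$-View Motion Segmentation as Subspace Clustering

A *motion of order $r$* is a tuple $A=(A_1,\dots,A_n)$ of nonzero real $3\times r$ matrices. A point $X\in\mathbb R^r$ appears in view $f$ with homogeneous coordinates proportional to $A_fX$.

A rigid body has $r=4$, and $A_f$ is the camera matrix in the coordinates of the body. A planar object has $r=3$. An object that deforms linearly in $b$ basis shapes has $r=3b+1$. A single outlying trajectory is a motion of order 1. We assume that every feature is tracked in all views.

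Define
$$\Phi_A(X)=A_1X\otimes\cdots\otimes A_nX,\qquad L_A=\operatorname{span}\{\Phi_A(X):X\in\mathbb R^r\}\subseteq\mathbb R^{3^n}.$$
The Kronecker product of the observed image points is a multiple of $\Phi_A(X)$, because the $n$ unknown depths merge into one scalar. It therefore lies in $L_A$.

The entries of $\Phi_A$ are forms of degree $n$ in $r$ variables, so $\dim L_A\le\binom{n+r-1}{r-1}$. For a rigid body seen by $n\ge2$ rank-3 cameras with distinct centers, the dimension is exactly [1]
$$d_n=\binom{n+3}{3}-n. \tag{1}$$
Thus $d_2=8$, as in [17]. As $n$ grows, $L_A$ occupies an exponentially small share of the ambient dimension.

The complexification $L_A^{\mathbb C}$ is the span of $\Phi_A(X)$ over $X\in\mathbb C^r$, since a polynomial that vanishes on $\mathbb R^r$ vanishes identically. Complex points therefore influence the real subspace. We write
$$V_A=\{\Phi_A(X)/\|\Phi_A(X)\| : X\in\mathbb C^r,\ \Phi_A(X)\neq0\}$$
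for the set of normalized embedded trajectories. Inner products are Hermitian and linear in the first argument, and $\cos\angle(a,b)=|\langle a,b\rangle|/(\|a\|\|b\|)$.

## 3 Angles Between Motions

For two motions $A$ and $B$, put
$$\gamma(A,B)=\sup_{X,Y}\prod_{f=1}^n\cos\angle(A_fX,B_fY),\qquad 
\Delta(A,B)^2=\inf_{X,Y}\frac1n\sum_{f=1}^n\sin^2\angle(A_fX,B_fY).$$
Here $X$ and $Y$ range over complex points whose images are all nonzero. The number $\gamma$ is the supremum of $|\langle v,v'\rangle|$ over $v\in V_A$ and $v'\in V_B$. The *separation* $\Delta$ is the least reprojection error with which one motion can imitate a trajectory of the other. Since $\cos^2\le\exp(-\sin^2)$,
$$\gamma(A,B)\le e^{-n\Delta(A,B)^2/2}. \tag{2}$$

Small inner products between two sets do not usually say anything about their spans. For example, two distant open pieces of one solid body can have exponentially small inner products, yet both span $L_A$. The reason is that expressing one piece through the other takes huge coefficients. We must rule this out for the whole set $V_A$.

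### 3.1 On the Span of One Motion

Let
$$\Lambda(n,r)=(4r^{3/2})^{r-1}\binom{n+r-1}{r-1}.$$

**Theorem 1.** *For every motion $A$ of order $r$, every unit vector of $L_A^{\mathbb C}$ belongs to $\Lambda(n,r)$ times the closed convex hull of $V_A$.*

The bound is polynomial in $n$ and does not depend on the cameras. Their centers may be collinear, coincident or arbitrarily close, and their calibrations may be arbitrarily ill-conditioned.

The proof interpolates $\Phi_A$ at intersections of random hyperplanes. A single interpolation formula of this kind can have exponentially large coefficients. However, in each of its terms all but $r-1$ views enter through independent random factors, and the mean of each such factor has norm exactly one. Averaging removes the exponential growth.

The nodes are a variant of the lattices of Chung and Yao [8], and the basis is modeled on the generic initial ideal in [1]. The averaged factors resemble the weights in the integral formulas of Berndtsson and Andersson [3]. A qualitative relative of the theorem is the description of products of linear ideals by Conca and Herzog [9].

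### 3.2 On the Angle Between Two Motions

Let $\theta(L_A,L_B)$ be the smallest principal angle, so that $\cos\theta$ is the largest inner product of unit vectors in the two subspaces.

**Theorem 2.** *For any motions $A$ and $B$ of orders $r$ and $r'$,*
$$\gamma(A,B)\le\cos\theta(L_A,L_B)\le\Lambda(n,r)\,\Lambda(n,r')\,\gamma(A,B).$$

For rigid bodies this gives $\cos\theta\le Cn^6e^{-n\Delta^2/2}$ with an absolute constant $C$. The lower bound shows that complex points cannot be ignored: a shared complex trajectory forces the real subspaces to intersect.

A separation bounded away from zero is natural for video. Let $A(t)$ and $B(t)$, $0\le t\le1$, be continuous families of nonzero matrices, sampled at $t=f/n$. Suppose that no nonzero complex $X,Y$ satisfy $A(t)X\wedge B(t)Y=0$ for all $t$. Then $\int_0^1\|A(t)X\wedge B(t)Y\|^2dt$ has a positive minimum over unit vectors $X,Y$. Its Riemann sums converge uniformly and the matrices are bounded, so $\Delta$ is bounded below for large $n$. The two subspaces therefore approach orthogonality exponentially fast in $n$.

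## 4 A Closed-Form Algorithm for Segmenting Motions

We are given $N$ trajectories from $K\ge2$ motions $A^1,\dots,A^K$ with subspaces $L_1,\dots,L_K$. Let $x_{if}\in\mathbb R^3$ be unit homogeneous coordinates of feature $i$ in view $f$, and let $v_i=x_{i1}\otimes\cdots\otimes x_{in}$. The vectors $v_i$ never have to be formed.

> **Algorithm 1.**
> 1. Compute $G_{ij}=\langle v_i,v_j\rangle=\prod_f\langle x_{if},x_{jf}\rangle$.
> 2. Compute the orthogonal projection $Q$ onto the range of $G$.
> 3. Return the connected components of the graph that joins $i$ and $j$ when $Q_{ij}\ne0$.

This is the method of [10] applied to the embedded data. The next proposition records the classical argument in the form we need. As in [17], a measure on a subspace is *non-degenerate* if it gives no mass to any proper subspace.

**Proposition 1.** *Suppose that $L_1,\dots,L_K$ are independent and the data are noise-free. Then $Q_{ij}=0$ whenever $i$ and $j$ belong to different objects.*

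*Suppose also that each object either has a single trajectory, or has vectors $v_i$ drawn i.i.d. from a non-degenerate measure on a subspace whose dimension is less than their number. Then, almost surely, Algorithm 1 returns the correct partition. This partition is the unique minimizer of $\sum_k\dim\operatorname{span}\Pi_k$ among partitions $(\Pi_1,\dots,\Pi_K)$ into $K$ nonempty sets.*

For a rigid body, it is enough to draw more than $\binom{n+3}3$ points from any density on $\mathbb R^3$, or on a connected analytic surface. Indeed, a linear functional of $\Phi_A$ is analytic there, so it vanishes either identically or on a null set.

Theorem 2 supplies the independence. It also controls the regularized matrix $Q_\lambda(G)=G(G+\lambda I)^{-1}$, which is used for noisy data [16]. Let $G_0$ be $G$ with all entries between different objects replaced by zero.

**Theorem 3.** *Let the motions have order at most $r$, and suppose that*
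$$\rho:=(K-1)\,\Lambda(n,r)^2\max_{k\ne l}\gamma(A^k,A^l)<1. \tag{3}$$

1. *The subspaces $L_1,\dots,L_K$ are independent.*
2. *For any choice of points on the objects, $(1-\rho)G_0\preceq G\preceq(1+\rho)G_0$.*
3. *Let $\tilde G$ be computed from unit vectors $\tilde x_{if}$ with $\frac1n\sum_f\|\tilde x_{if}-x_{if}\|^2\le\tau^2$ for every $i$. Then, for every $\lambda>0$, in operator norm,*
$$\|Q_\lambda(\tilde G)-Q_\lambda(G_0)\|\le\rho+\tau\sqrt{nN/\lambda}.$$

*For $r\le4$ and pairwise separations at least $\Delta$, condition (3) holds whenever*
$$n\Delta^2\ge2\ln K+12\ln\big(32(n+1)\big). \tag{4}$$

Condition (4) is met by $n=O(\Delta^{-2}\log(K/\Delta))$. Outliers are covered by counting each as a motion of order 1, provided that they are separated from the objects and from one another. They are returned as singletons, and their number enters (4) only through its logarithm.

### 4.1 Complexity and the Number of Views

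Algorithm 1 takes $O(nN^2+N^3)$ arithmetic operations. It is given neither $K$ nor the dimensions.

A long video should be subsampled, since the required number of points grows with $n$. Fix $r$, and suppose that all separations in the full video are at least $\Delta$. Then $O(\Delta^{-2}\log(K/\Delta))$ frames drawn at random keep all separations at least $\Delta/2$, with probability $0.99$. To see this, we use the following bound from [15]. For a class of $[0,1]$-valued functions of bounded pseudo-dimension, a sample of size $O(\nu^{-1}\log(1/\nu\delta))$ gives, with probability $1-\delta$, an empirical mean at least $\nu/4$ to every function of mean at least $\nu$. We apply it with $\nu=\Delta^2$ and $\delta=0.01/K^2$ to the functions $f\mapsto\sin^2\angle(A^k_fX,A^l_fY)$. These form a semialgebraic family of bounded complexity, and so have bounded pseudo-dimension.

Logarithmic growth in $K$ cannot be improved, since independence forces $K\le3^n$. For generic rigid motions, this kind of dimension count is nearly exact. The proof of the next theorem adapts the stationarity argument of Blomenhofer and Casarotti [5].

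**Theorem 4.** *Let $n\ge2$ and $A^k_f=C_f[R^k_f\mid t^k_f]$, where the calibrations $C_f$ are fixed and invertible and the poses have a joint density on $SE(3)^{nK}$. Almost surely, the subspaces are independent if*
$$K<\frac{3^n}{d_n}-\frac{d_n-3}{2},$$
*and dependent if $K>3^n/d_n$.*

Thus the number of views needed is $\log_3K+3\log_3\log K+O(1)$. An arbitrarily small random perturbation of any poses satisfies the hypothesis. Unlike Theorem 3, this result gives no bound on the angles.

**Table 1.** Numbers of rigid motions whose subspaces can be independent.

| Views $n$ | 10 | 11 | 12 | 15 |
|---|---|---|---|---|
| Dimension $d_n$ | 276 | 353 | 443 | 801 |
| Guaranteed by Theorem 4 | 77 | 326 | 979 | 17514 |
| Upper bound $\lfloor 3^n/d_n\rfloor$ | 213 | 501 | 1199 | 17913 |
| Upper bound for 4-dimensional subspaces in [10] | 5 | 5 | 6 | 7 |

## 5 Handling Motions That Share Trajectories

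Bodies joined by a hinge share the trajectories of its axis. Bodies with the same rotation share those of the plane at infinity. Such dependencies are a known obstacle to factorization [22], and by Theorem 2 the embedded subspaces intersect as well. We show that the effect is small when the shared trajectories are rare.

Consider rigid motions with $n\ge3$, each given by rank-3 cameras with distinct centers. Define a random point $X$ for motion $k$ as follows. Choose three distinct views uniformly, choose an independent uniform complex line in each, and intersect the three back-projected planes. Almost surely this gives one point of complex projective space, and it is not a camera center. For $\Delta>0$, let $\varepsilon_k$ be the probability that
$$\min_{l\neq k}\ \inf_Y\ \frac1n\sum_f\sin^2\angle(A^k_fX,A^l_fY)\le\Delta^2. \tag{5}$$
This number depends on the motions and not on the data. A region shared with many other motions is counted only once.

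**Theorem 5.** *In this setting, suppose that $16(K-1)\Lambda(n,4)^2e^{-n\Delta^2/2}<1$. Then, with an absolute constant $C$,*
$$D:=Kd_n-\dim(L_1+\dots+L_K)\le C\,d_n\sum_{k=1}^K\Big(\varepsilon_k^{1/3}+\frac1n\Big).$$
*For any noise-free data, the sum of $Q_{ij}^2$ over pairs from different objects is at most $D$. If the data span each $L_k$, the sum over all pairs is $Kd_n-D$.*

So when the $\varepsilon_k$ are small, $n$ is large and the data span the subspaces, only a small share of the affinity $Q_{ij}^2$ connects different objects. We do not claim exact segmentation in this case.

## 6 Conclusions

The Kronecker embedding of many views turns the distance between perspective motions into an angle between subspaces, with a polynomial loss that is uniform over all cameras. This extends the closed-form solution of Costeira and Kanade to perspective cameras. It also replaces their joint independence assumption by a pairwise one, and at fixed separation it lowers the number of views from linear to logarithmic in $K$.

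The results are theoretical. The constants in (4) are large, and we report no experiments. With noise, we control the distance to a block-diagonal matrix, while the strength of the connections inside a block still depends on the data. Exact recovery in the setting of §5 remains open.

## 7 Appendix

### 7.1 Proof of Theorem 1

**Lemma 1.** *Let $g$ be a standard complex Gaussian vector in an $r$-dimensional subspace of a Hermitian space, and let $w,w'$ be unit vectors in that subspace. Then, for every $y$,*
$$\mathbb E\frac{\langle y,g\rangle}{\langle w,g\rangle}=\langle y,w\rangle,\qquad
\mathbb E\left|\frac{\langle w',g\rangle}{\langle w,g\rangle}\right|\le\sqrt{1+\frac{\pi^2}4},\qquad
\mathbb E\frac{\|g\|}{|\langle w,g\rangle|}\le\sqrt{(1+\pi)r}.$$
*The last two ratios also have moments of order $3/2$ bounded in terms of $r$.*

*Proof.* Write $g=\zeta w+g'$, where $g'\perp w$ is centered and independent of the standard complex normal $\zeta$. Then
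$$\frac{\langle y,g\rangle}{\langle w,g\rangle}=\langle y,w\rangle+\frac{\langle y,g'\rangle}{\bar\zeta}.$$
We have $\mathbb E|\zeta|=\sqrt\pi/2$, $\mathbb E|\zeta|^{-1}=\sqrt\pi$ and $\mathbb E|\zeta|^{-3/2}<\infty$. This gives the first identity and the claim on moments. With $\alpha=\angle(w,w')$, the other two means are at most $\cos\alpha+\frac\pi2\sin\alpha$ and $1+\sqrt{\pi(r-1)}$. The Cauchy–Schwarz inequality gives the stated bounds. $\square$

The product of the two upper bounds in Lemma 1 is less than $4\sqrt r$.

**Random forms.** Write $\Phi=\Phi_A$ and fix $\epsilon>0$. The map $B_fX=(A_fX,\epsilon X)\in\mathbb C^{3+r}$ is injective. For $1\le f\le n$ and $0\le a\le r-1$, let $g_{f,a}$ be independent standard complex Gaussian vectors in the range of $B_f$, and put
$$\xi_{f,a}(X)=\langle B_fX,g_{f,a}\rangle.$$
Let $\eta_0,\dots,\eta_{r-2}$ be further independent linear forms with standard complex Gaussian coefficients. All these forms have densities on the dual of $\mathbb C^r$. Almost surely, any $r$ of them are linearly independent.

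**Interpolation.** Let $J=\{j\in\mathbb Z_{\ge0}^n:|j|\le r-1\}$, ordered coordinatewise, where $|j|=\sum_fj_f$. For $j\in J$ put $b_j=\prod_f\xi_{f,j_f}$. Let $X_j$ be a unit vector spanning the common kernel of the $r-1$ forms
$$\xi_{f,a}\quad(1\le f\le n,\ a<j_f),\qquad \eta_a\quad(a<r-1-|j|),$$
chosen as a measurable function of these forms.

No other form vanishes at $X_j$. Hence $b_i(X_j)\ne0$ exactly when $i\ge j$. The matrix $(b_i(X_j))$ is thus triangular and invertible. Since $|J|=\binom{n+r-1}{r-1}$, the $b_j$ are a basis of the forms of degree $n$.

Write $\Phi=\sum_j\beta_jb_j$ with vector coefficients $\beta_j$. Evaluation at $X_j$ gives
$$\beta_j=\frac{\Phi(X_j)}{b_j(X_j)}-\sum_{i>j}\beta_i\frac{b_i(X_j)}{b_j(X_j)}.$$
Iterating this relation yields
$$\Phi(Y)=\sum_{c}(-1)^m\,\Phi(Z_m)\prod_{s=0}^m\frac{b_{j^s}(Z_{s-1})}{b_{j^s}(Z_s)}. \tag{6}$$
The sum is over all chains $c=(j^0<\dots<j^m)$ in $J$ with $m\ge0$, and we write $Z_s=X_{j^s}$ and $Z_{-1}=Y$.

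Every chain has $m\le r-1$. A chain ending at $j$ is determined by the step at which each of the $|j|\le r-1$ units of $j$ first appears. So at most $r^{r-1}$ chains end at any given $j$.

**Factoring a term.** Fix a chain. For each view $f$, split $\{0,\dots,m\}$ into *runs*, the maximal intervals on which $s\mapsto j^s_f$ is constant. On a run $I=[s,t]$ with value $a$, the factors of (6) from view $f$ telescope to $\xi_{f,a}(Z_{s-1})/\xi_{f,a}(Z_t)$.

Put $w_{f,t}=B_fZ_t/\|B_fZ_t\|$ for $t\ge0$. To the first run of view $f$ attach a linear functional, and to each later run attach a scalar:
$$\ell_f(y)=\frac{\langle y,g_{f,a}\rangle}{\langle w_{f,t},g_{f,a}\rangle}\quad(s=0),\qquad 
R_{f,I}=\frac{\langle w_{f,s-1},g_{f,a}\rangle}{\langle w_{f,t},g_{f,a}\rangle}\quad(s>0).$$
The norms $\|B_fZ_t\|$ cancel between consecutive runs. So view $f$ contributes $\ell_f(B_fY)\prod_IR_{f,I}/\|B_fZ_m\|$. The term of (6) indexed by $c$ is therefore $v_c\,W_c(B_1Y\otimes\cdots\otimes B_nY)$, where
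$$v_c=\frac{(-1)^m\Phi(Z_m)}{\prod_f\|B_fZ_m\|},\qquad W_c=\Big(\prod_{f,I}R_{f,I}\Big)\,\ell_1\otimes\cdots\otimes\ell_n.$$
The set $V_A$ is invariant under multiplication by unit complex numbers, and $\|A_fX\|\le\|B_fX\|$. Hence $v_c\in[0,1]\cdot V_A$.

**Integrating the runs.** Call $\|\ell_f\|$ or $|R_{f,I}|$ the *size* of the corresponding run, so that $\|W_c\|$ is the product of all sizes. We claim that, for any set of runs, the mean of the product of their sizes is at most the product of the bounds in Lemma 1.

Let $\mathcal F_t$ be generated by the $\eta_a$ and the $g_{f,a}$ with $a<j^t_f$. Then:

- The points $Z_0,\dots,Z_t$ are $\mathcal F_t$-measurable.
- A run of view $f$ that ends before $t$ has value less than $j^t_f$, so its size is $\mathcal F_t$-measurable.
- The runs that end at $t$ belong to different views. They use the vectors $g_{f,j^t_f}$, which are independent of each other and of $\mathcal F_t$.

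Conditioning successively on $\mathcal F_m,\mathcal F_{m-1},\dots,\mathcal F_0$ and applying Lemma 1 proves the claim. The same argument applies to the sizes raised to the power $3/2$. In particular, $W_c$ is integrable.

**Averaging.** Call a view *passive* if it has only one run. For such a view, the vector $g_{f,j^m_f}$ affects no point $Z_s$ and occurs only in $\ell_f$. Let $\overline W_c$ be obtained from $W_c$ by replacing $\ell_f$ with $\langle\cdot,w_{f,m}\rangle$ for every passive $f$. By the first identity of Lemma 1,
$$\mathbb E[v_cW_c(y)]=\mathbb E[v_c\overline W_c(y)]\quad\text{for every tensor } y.$$

The replacements have norm one. Every run other than a first run accounts for an increase of $|j^s|$ by at least one, so there are at most $r-1$ such runs. It follows that at most $r-1$ views are not passive. The claim above now gives
$$\mathbb E\|\overline W_c\|\le(4\sqrt r)^{r-1},\qquad \mathbb E\|\overline W_c\|^{3/2}\le C_r, \tag{7}$$
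where $C_r$ depends only on $r$. Summing over chains, we get $\sum_c\mathbb E\|\overline W_c\|\le\Lambda:=\Lambda(n,r)$.

**Removing $\epsilon$.** Let $\iota$ be the $n$-th tensor power of the isometry $x\mapsto(x,0)$ from $\mathbb C^3$ to $\mathbb C^{3+r}$. Define a linear operator on $L_A^{\mathbb C}$ by
$$\Psi_\epsilon u=\sum_c\mathbb E\big[v_c\,\overline W_c(\iota u)\big]. \tag{8}$$
For a unit vector $u$, the vector $\Psi_\epsilon u$ lies in $\Lambda$ times the closed convex hull of $V_A$. Taking means in (6) gives
$$\|\Psi_\epsilon\Phi(Y)-\Phi(Y)\|\le\Lambda\,\|\iota\Phi(Y)-B_1Y\otimes\cdots\otimes B_nY\|,$$
which tends to zero with $\epsilon$. The vectors $\Phi(Y)$ span $L_A^{\mathbb C}$, so $\Psi_\epsilon$ converges to the identity. The theorem follows because the hull is closed. $\square$

### 7.2 Proof of Theorem 2

The number $\cos\theta$ is the norm of the product of the two orthogonal projections, so complexification does not change it. The lower bound holds because $V_A$ and $V_B$ consist of unit vectors of $L_A^{\mathbb C}$ and $L_B^{\mathbb C}$. The inequality $|\langle v,v'\rangle|\le\gamma(A,B)$ extends from $V_A$ and $V_B$ to their closed convex hulls. Theorem 1 then gives the upper bound. $\square$

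### 7.3 Proof of Proposition 1

Let $M$ be the matrix with columns $v_i$. Then $I-Q$ is the projection onto $\ker M$. For a partition of the columns, the following are equivalent:

- the spans of the parts are independent;
- their dimensions add up to $\operatorname{rank}M$;
- $\ker M$ is the direct sum of the kernels of the parts;
- $Q$ is block diagonal.

This proves the first assertion.

Consider an object with more than $d$ points drawn from a non-degenerate measure on a $d$-dimensional subspace. Almost surely any $d$ of them are independent. If they are split into nonempty sets $S$ and $S'$, the two dimensions add up to $\min(|S|,d)+\min(|S'|,d)>d$. So the block of this object cannot split, and its graph is connected.

Finally, every partition has dimension sum at least $\operatorname{rank}M$. Equality holds exactly when each part is a union of connected components. With $K$ nonempty parts, only the correct partition has this property. $\square$

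### 7.4 Proof of Theorem 3

For $u_k\in L_k$ we have $\sum_{k\ne l}\|u_k\|\|u_l\|\le(K-1)\sum_k\|u_k\|^2$. Theorem 2 therefore gives
$$\bigg|\,\Big\|\sum_ku_k\Big\|^2-\sum_k\|u_k\|^2\bigg|\le\rho\sum_k\|u_k\|^2. \tag{9}$$
This proves part 1. Taking $u_k$ to be a linear combination of the $v_i$ from object $k$ proves part 2.

The function $q(x)=x/(x+\lambda)$ is operator monotone on $[0,\infty)$. It satisfies $q((1+\rho)x)\le q(x)+\rho$ and $q((1-\rho)x)\ge q(x)-\rho$. By part 2, $\|Q_\lambda(G)-Q_\lambda(G_0)\|\le\rho$.

Let $\tilde M=M+E$ be the noisy embedded data matrix. For $c_f\in[-1,1]$, induction gives $1-\prod_fc_f\le\sum_f(1-c_f)$. With $c_f=\langle\tilde x_{if},x_{if}\rangle$ this yields $\|\tilde v_i-v_i\|^2\le n\tau^2$. Hence $\|E\|\le\tau\sqrt{nN}$.

Put $H=(G+\lambda I)^{-1}$ and $\tilde H=(\tilde G+\lambda I)^{-1}$. Then
$$Q_\lambda(\tilde G)-Q_\lambda(G)=\lambda H(E^T\tilde M+M^TE)\tilde H.$$
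The norms of $\lambda H$ and $\lambda\tilde H$ are at most 1, and those of $HM^T$ and $\tilde M\tilde H$ are at most $1/(2\sqrt\lambda)$. So the difference has norm at most $\|E\|/\sqrt\lambda$, which proves part 3.

Condition (4) implies (3) by (2) and the bound $\Lambda(n,4)\le(32(n+1))^3$. $\square$

### 7.5 Proof of Theorem 4

The calibrations act on all subspaces by one invertible map, so we may take $C_f=I$. The dimension of a sum of motion subspaces is the rank of a matrix that depends analytically on the poses. It is therefore constant outside a null set. By (1), each subspace almost surely has dimension $d=d_n$, which proves the second assertion.

For the first, we may assume that $L,L_1,L_2,\dots$ are i.i.d., generated by uniform rotations and standard Gaussian translations. Their law is invariant under $SO(3)^n$, which acts irreducibly on $\mathbb R^{3^n}$. Put $S_k=L_1+\dots+L_k$, and let $a_k$ be the almost sure value of $\dim(L\cap S_k)$. The sequence $a_k$ is nondecreasing, and $\dim S_{k+1}-\dim S_k=d-a_k$.

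We claim that $a_{k+1}=a_k>0$ implies $S_k=\mathbb R^{3^n}$. Let $U_i=L\cap(L_{i+1}+\dots+L_{i+k})$. Both $U_i$ and $U_{i+1}$ lie in $L\cap(L_{i+1}+\dots+L_{i+k+1})$, and all three spaces have the same dimension. Thus, almost surely,
$$U_0=U_k\subseteq L_{k+1}+\dots+L_{2k}.$$
The sum on the right is a copy of $S_k$ that is independent of $U_0\neq\{0\}$. So some fixed nonzero vector lies in $S_k$ almost surely. By invariance, so does each of its images under $SO(3)^n$. Finitely many of these images span $\mathbb R^{3^n}$, which proves the claim.

If $L_1,\dots,L_K$ are dependent, then $a_{K-1}\ge1$. From that index on, $a_k$ increases strictly until $S_k$ is the whole space. Hence
$$3^n\le(K-1)d+(d-1)+(d-2)+\dots+1,$$
that is, $K\ge3^n/d-(d-3)/2$. $\square$

### 7.6 Proof of Theorem 5

Fix $k$ and use the operator (8) for $A^k$, with $r=4$ and $\Lambda=\Lambda(n,4)$. Let $\Omega$ consist of the points of complex projective space that satisfy (5), together with the camera centers. This set is closed, because the left side of (5) is continuous away from the centers.

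Call $j\in J$ *simple* if it has three entries equal to 1. Only $O(n^2)$ indices are not simple. As $\epsilon\to0$, the law of $\xi_{f,0}$ converges to that of $\langle A^k_f\,\cdot\,,g\rangle$, with $g$ standard Gaussian in $\mathbb C^3$. For simple $j$, the law of $X_j$ therefore converges to that of the intersection of three back-projected random lines. Since $\Omega$ is closed,
$$\limsup_{\epsilon\to0}\ \binom n3^{-1}\sum_{j\text{ simple}}\mathbb P(X_j\in\Omega)\le\varepsilon_k.$$

Write $\Psi_\epsilon=\Psi'+\Psi''$. Here $\Psi'$ keeps in (8) only the chains that end at a simple index, and only the outcomes with $Z_m\notin\Omega$. Each map $u\mapsto v_c\overline W_c(\iota u)$ has nuclear norm at most $\|\overline W_c\|$. By (7) and Hölder's inequality,
$$\|\Psi''\|_*\le Cn^2+C\sum_{j\text{ simple}}\mathbb P(X_j\in\Omega)^{1/3}.$$
Using concavity of the cube root, we can fix $\epsilon$ so small that
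$$\|\Psi''\|_*\le C'(n^2+n^3\varepsilon_k^{1/3})\quad\text{and}\quad\|\Psi_\epsilon-I\|\le\tfrac14.$$

At most $2\|\Psi''\|_*$ singular values of $\Psi''$ exceed $1/2$. So $\|\Psi'u\|\ge\|u\|/4$ on a subspace of $L_k^{\mathbb C}$ of at most that codimension. Let $L_k'$ be its image under $\Psi'$, which has the same dimension. Every unit vector of $L'_k$ lies in $4\Lambda$ times the closed convex hull of the normalized embedded trajectories of points outside $\Omega$.

As in (2), each of these trajectories has inner product of modulus at most $e^{-n\Delta^2/2}$ with every element of $V_{A^l}$, for $l\ne k$. Unit vectors of $L'_k$ and $L'_l$ thus have inner product of modulus at most $16\Lambda^2e^{-n\Delta^2/2}$. By the argument for (9), the spaces $L'_k$ are independent. Hence $D\le\sum_k(d_n-\dim L'_k)$. Since $d_n\ge n^3/6$, this gives the stated bound.

Let $Q_0$ be the block-diagonal projection onto the range of $G_0$. Its range contains that of $Q$, so $Q_0-Q$ is an orthogonal projection. Its rank is the dimension of the kernel of the summation map on the direct sum of the spans of the objects' data. This is at most $D$, the dimension of the kernel on $\bigoplus_kL_k$. Thus $\|Q_0-Q\|_F^2\le D$, and $Q_0$ vanishes between different objects. Finally, $\|Q\|_F^2=\operatorname{rank}M$, which equals $Kd_n-D$ when the data span each $L_k$. $\square$
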